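# How Group Size Changes Conditional Dependence in Aggregated Bayes Nets with Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose binary variables are measured only as sums over $N$ independent, identically distributed units. When we condition on the sum of a single variable:

(1) the expected conditional covariance per unit of two other sums, $c_N$, is the same for every $N$;

(2) its value is the partial covariance, as the normal approximation predicts; and

(3) if the two sums are conditionally independent for one $N$, they are so for every $N$.

All three can fail with $k\ge2$ conditioning variables. We determine how far they can fail when graphs and probability tables are unrestricted.

For (1), with $\pm1$ coding, $|c_1|+\sum_N|c_{N+1}-c_N|\le1$. When $k$ is unrestricted, this is essentially the only constraint. Every sequence that satisfies it strictly can be matched exactly on any finite initial segment, and at the same time uniformly to any accuracy. For (2), the worst-case group size needed to bring $c_N$ within a fixed tolerance of the partial covariance is $k^{(1+o(1))k}$. For (3), with enough conditioning variables, any finite pattern of dependence and independence across group sizes occurs, with the independences holding up to an arbitrarily small error in total variation.

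## 1 INTRODUCTION

Searches for genetic regulatory networks often use measurements summed over many cells. The properties listed in the Abstract are what such a search needs. Property (3) lets independence relations among sums stand in for those among units. Property (2) justifies computing with partial correlations. Property (1) makes experiments with different pool sizes comparable.

Danks and Glymour (2001) asked whether conditional independence for units is equivalent to conditional independence for their sums. Using the Central Limit Theorem, they argued that it is, for large $N$ and one binary conditioning variable, and they gave a counterexample with two. Chu, *et al.* (2003) gave sufficient conditions for invariance and observed that only the covariance matrix matters in the Gaussian limit. Fan, *et al.* (2024) and Luo, *et al.* (2026) give conditions for an independence to pass to the sums at a fixed group size. Johnson (2020) obtains $O(1/N)$ rates for a closely related conditional expectation operator, assuming smooth densities and a spectral gap. To our knowledge, earlier work neither describes the possible dependence on $N$ nor says how large $N$ must be, uniformly over binary nets, for the normal approximation to give the right covariance.

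We answer both questions for the expected conditional covariance, which is the quantity targeted by the conditional independence test of Shah and Peters (2020). Section 2 proves three upper bounds. Sections 3 and 4 construct nets showing that two of them are sharp, and that the third gives the right number of variables up to logarithmic factors. For example, $X$ and $Z$ can be d-separated by $Y$ while their sums have positive expected conditional covariance for every prime $N\le1000$ and negative for every composite $N\le1000$, on a set of parameters of positive measure.

The main construction shows that conditioning on a sum of $N$ units can imitate conditioning on the $N$-th member of any finite sequence of successively coarser covariates. It combines the share-splitting of Ishai, *et al.* (2006) with the leftover hashing argument of Impagliazzo, *et al.* (1989). That successive covariates can reverse an association repeatedly is familiar from Pearl (2014). Here the measured covariates stay fixed and only the group size changes.

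## 2 GENERAL RESULTS

Each unit carries $X,Z\in\{-1,1\}$ and $Y=(Y_1,\dots,Y_k)\in\{0,1\}^k$, with $k\ge1$. (For $0/1$ coding of $X$ and $Z$, divide their covariances by 4.) Units are i.i.d. and are indexed by superscripts. For a finite-valued attribute $\xi$ of a unit, $\Sigma\xi$ is its sum over $N$ units. We write $S_N=\Sigma Y$ and define

$$Q_N(\xi,\zeta)=\frac1N\,E\,\mathrm{Cov}(\Sigma\xi,\Sigma\zeta\mid S_N),\qquad Q_0=0,\qquad c_N=Q_N(X,Z).$$

The *partial covariance* $c_\infty$ is the covariance of the residuals of $X$ and $Z$ after least-squares regression on $1,Y_1,\dots,Y_k$.

A *fork net* has a complete DAG on the $Y_l$, edges from every $Y_l$ to $X$ and to $Z$, and no other edges. Thus $X\perp\!\!\!\perp Z\mid Y$ in every fork net. Adding $X\to Z$ gives the *complete net*, which can represent any distribution. Two laws are *within $\delta$* if their total variation distance is at most $\delta$. Norms without subscripts are $L^2$ norms.

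**Lemma 2.0.1:** Let $(A,S)$ and $(A',S')$ be finite-valued pairs with laws within $\delta$. Suppose $A$ and $A'$ are real with fourth moments at most $\beta$. Then

$$|E\,\mathrm{Var}(A\mid S)-E\,\mathrm{Var}(A'\mid S')|\le5\sqrt{\beta\delta}.$$

**Proof:** Let $g(s)=E(A\mid S=s)$, or $0$ where this is undefined, and let $g_\tau$ be $g$ clipped to $[-\tau,\tau]$. Then

$$E(A-g_\tau(S))^2\le E\,\mathrm{Var}(A\mid S)+\beta/\tau^2 .$$

Couple the pairs so that they agree outside an event of probability at most $\delta$. That event contributes at most $2\sqrt{\beta\delta}+2\tau^2\delta$ to $E(A'-g_\tau(S'))^2$, which is an upper bound on $E\,\mathrm{Var}(A'\mid S')$. Take $\tau^2=\sqrt{\beta/\delta}$, and then exchange the pairs. ∎

In particular, for fixed $k$ and $N$, $Q_N$ is continuous in the parameters of the net. We usually apply the lemma to $A=\Sigma(\xi-E\xi)/\sqrt N$ with $|\xi|\le1$, for which $EA^4\le4$. We pass from variances to covariances by polarization, using the attributes $(\xi\pm\zeta)/2$.

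### 2.1 THE TOTAL CHANGE

The first theorem is a form of the variance-drop inequality of Hoeffding (1948) and Dembo, *et al.* (2001). We include its short derivation.

**Theorem 2.1.1:** $Q_N(\xi,\xi)$ is nondecreasing in $N$ and is at most $\mathrm{Var}\,\xi$.

**Corollary 2.1.1:** In every net,

$$|c_1|+\sum_{N\ge1}|c_{N+1}-c_N|\le1 .$$

Moreover, $|c_N-c_M|^2\le1-Q_M(X,X)$ whenever $N\ge M$.

**Proof for Theorem 2.1.1 and Corollary 2.1.1:** Assume $E\xi=0$ and put $g_N(S_N)=E(\xi^{(1)}\mid S_N)$. By symmetry,

$$Q_N(\xi,\xi)=\mathrm{Var}\,\xi-N\|g_N\|^2.$$

By independence of the last unit, and symmetry again,

$$g_{N+1}(S_{N+1})=E\big(g_N(S_N)\mid S_{N+1}\big)=E\Big(\frac1{N+1}\sum_{i=1}^{N+1}g_N(S_{N+1}-Y^{(i)})\,\Big|\,S_{N+1}\Big).$$

The average is a U-statistic of order $N$ in $N+1$ observations. A U-statistic of order $m$ in $n$ i.i.d. observations has at most $m/n$ times the variance of its kernel (Hoeffding, 1948). Hence $(N+1)\|g_{N+1}\|^2\le N\|g_N\|^2$, which proves the theorem.

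So each form $D_N=Q_{N+1}-Q_N$, $N\ge0$, is positive semidefinite. Therefore $|D_N(X,Z)|\le\frac12[D_N(X,X)+D_N(Z,Z)]$, and the right sides sum to at most 1. The last claim is the Cauchy–Schwarz inequality for $Q_N-Q_M$. ∎

### 2.2 THE SIZE OF A SINGLE STEP

A large change between consecutive group sizes requires many conditioning variables.

**Theorem 2.2.1:** For an absolute constant $C$, every net satisfies

$$|c_{N+1}-c_N|\le C\Big(\frac{k\log(N+2)}{N}\Big)^{1/4}.$$

**Proof:** Let $R_N$ be the sum of $(X,Z,Y)$ over $N$ units. Then $R_{N+1}$ takes at most $(N+2)^{k+2}$ values. Because the units are independent, their mutual informations with $R_{N+1}$ sum to at most its entropy. Each is therefore at most

$$\theta=\frac{(k+2)\ln(N+2)}{N+1}.$$

By Pinsker's inequality, there is a value $\omega$ of the last unit for which $R_N+\omega$ and $R_{N+1}$ have laws within $\sqrt\theta$.

Let $\xi=(X\pm Z)/2$. Evaluate $(\Sigma\xi-(N+1)E\xi)/\sqrt{N+1}$ under these two laws. Both fourth moments are at most 64. The expected conditional variances given the $Y$ coordinates are $\frac N{N+1}Q_N(\xi,\xi)$ and $Q_{N+1}(\xi,\xi)$. Lemma 2.0.1 and polarization give $|c_{N+1}-c_N|\le80\,\theta^{1/4}+1/(N+1)$. ∎

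### 2.3 CONVERGENCE TO THE PARTIAL COVARIANCE

The next bound involves no lower bound on any probability.

**Theorem 2.3.1:** Every net with $k$ conditioning variables satisfies

$$|c_N-c_\infty|\le\frac{36\,(k+2)^{k+3}}N .$$

We need two lemmas. A *relation* is a real vector $v$, indexed by $\{0,1\}^k$, with $\sum_yv_y=0$ and $\sum_yv_y\,y=0$. A *circuit* is a nonzero relation with minimal support and coprime integer entries. Write $p_y=P(Y=y)$. The first lemma collects standard facts (see Rockafellar, 1969).

**Lemma 2.3.1:** Every relation $w$ is a positive combination of at most $2^k$ circuits whose nonzero entries have the same signs as the corresponding entries of $w$. Every circuit satisfies $\|v\|_1\le2^{-k}(k+2)(k+1)^{(k+1)/2}$.

**Proof:** Among the nonzero relations whose nonzero entries agree in sign with $w$, take one of minimal support. It is a multiple of a circuit. Otherwise we could move along a second, non-proportional relation with support inside its own until an entry vanished. Subtract from $w$ the largest multiple that reverses no sign. This shrinks the support of $w$, so the process ends after at most $2^k$ steps.

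Removing one point from the support of a circuit leaves an affinely independent set. Extend this set to $k+1$ affinely independent vertices of the cube. By Cramer's rule, some nonzero integer multiple of the circuit has at most $k+2$ nonzero entries, each of which is, up to sign, a determinant with $k+1$ columns of the form $(1,y)$. Replacing each $y$ by $2y-1$ multiplies such a determinant by $2^k$. Hadamard's inequality bounds the result by $(k+1)^{(k+1)/2}$. ∎

**Lemma 2.3.2:** Let $v$ be a nonzero integer relation supported where $p_y>0$, and let $u=v_Y/p_Y$. Then

$$\|E(\Sigma u\mid S_N)\|\le6\|u\|^2.$$

**Proof:** We have $Eu=0$. If $N<4\|u\|^2$, the bound $\|\Sigma u\|=\sqrt N\|u\|$ suffices. So assume $N\ge4\|u\|^2$.

Split $v=v^+-v^-$ into positive and negative parts, each with total $d$. By Cauchy–Schwarz, $d^2\le\sum_y(v_y^+)^2/p_y\le\|u\|^2$, so $d\le N$. Make a list $y_1,\dots,y_d$ in which each $y$ occurs $v_y^+$ times.

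Plant these values in $d$ randomly chosen units and draw the other units as usual. The likelihood ratio of this law to the i.i.d. law is

$$\Phi_+=\operatorname*{avg}_{\sigma}\ \prod_{j=1}^d\big(1+h_j(Y^{(\sigma(j))})\big),\qquad h_j(y)=\frac{\mathbf 1\{y=y_j\}}{p_{y_j}}-1,$$

where $\sigma$ ranges over injections from $\{1,\dots,d\}$ to $\{1,\dots,N\}$. Define $\Phi_-$ from $v^-$ in the same way. The two planted lists have equal lengths and equal sums, so they give $S_N$ the same law. Thus

$$E(\Phi_+-\Phi_-\mid S_N)=0. \tag{2.3.1}$$

Expand the products and group the terms by the number $\ell$ of factors $h_j$. Since each $h_j$ has mean zero, different groups are orthogonal. In $\Phi_+-\Phi_-$ the constant terms cancel, and the terms with $\ell=1$ sum to $\Sigma u/N$.

For the remaining terms put $g_{jj'}=E\,h_j(Y)h_{j'}(Y)$. Then

$$\sum_{j,j'}|g_{jj'}|\le\sum_y(v^+_y)^2/p_y+d^2\le2\|u\|^2.$$

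Write $(N)_\ell=N(N-1)\cdots(N-\ell+1)$. The $\ell$-th group of $\Phi_+$ has squared norm

$$\frac1{(N)_\ell}\sum_{|I|=|I'|=\ell}\ \sum_{\psi:I\to I'}\ \prod_{j\in I}g_{j\psi(j)}\ \le\ \frac{(2\|u\|^2)^\ell}{\ell!\,(N)_\ell}\ \le\ x^\ell,$$

where $\psi$ ranges over bijections and $x=2\|u\|^2/N\le\frac12$. The last step uses $j(N-j+1)\ge N$ for $1\le j\le N$.

The groups with $\ell\ge2$ therefore have total norm at most $\sqrt2\,x$, and the same holds for $\Phi_-$. By (2.3.1), $\|E(\Sigma u\mid S_N)\|\le2\sqrt2\,xN\le6\|u\|^2$. ∎

**Proof for Theorem 2.3.1:** Let $f(y)=E(X\mid Y=y)$, and let $f_X(Y)$ be the residual of $f(Y)$ after regression on $1,Y_1,\dots,Y_k$. Define $f_Z$ likewise. The sum over units of an affine function of $Y$ is determined by $S_N$. The law of total covariance therefore gives

$$c_\infty-c_N=\frac1N\,E\big[E(\Sigma f_X\mid S_N)\,E(\Sigma f_Z\mid S_N)\big]. \tag{2.3.2}$$

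The normal equations say that $w_y=p_yf_X(y)$ is a relation. Write $w=\sum_i\lambda_iv_i$ as in Lemma 2.3.1, and put $u_i=v_{i,Y}/p_Y$. Then $f_X=\sum_i\lambda_iu_i$. Since the signs agree, $E\,u_iu_j\ge0$ for all $i,j$. Hence

$$\lambda_i\|u_i\|^2\le E(f_Xu_i)=\sum_yv_{i,y}f_X(y)=\sum_yv_{i,y}f(y)\le\|v_i\|_1 .$$

The second equality holds because a relation annihilates affine functions. The two lemmas now give

$$\|E(\Sigma f_X\mid S_N)\|\le6\sum_i\lambda_i\|u_i\|^2\le6(k+2)(k+1)^{(k+1)/2}.$$

The same bound holds for $f_Z$. Apply Cauchy–Schwarz to (2.3.2). ∎

## 3 BAYES NETS WITH THRESHOLD ENCODINGS

We now build conditioning variables whose sums reveal an attribute in small groups and conceal it in large ones. The *histogram* of an attribute records how many of the $N$ units take each value.

### 3.1 A SINGLE THRESHOLD

For $u\in\mathbb F_2^m$, let $\mathrm{Enc}(u)\in\{0,1\}^{mr}$ be obtained by independently replacing each bit with $r$ uniformly random bits of that parity. The ordinary integer sum of encodings of $u^{(1)},\dots,u^{(N)}$ determines $u^{(1)}\oplus\dots\oplus u^{(N)}$.

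It reveals almost nothing else. This is a binary version of the principle of Ishai, *et al.* (2006). Balle, *et al.* (2020) and Ghazi, *et al.* (2020) showed, for shuffled messages, that a constant number of shares can suffice. We prove the form that we need.

**Lemma 3.1.1:** Let $N\ge2$ and $r\ge4$. The integer sum of independent encodings of $u^{(1)},\dots,u^{(N)}$ is within $mN^{2-r/2}$ of a law that depends only on $u^{(1)}\oplus\dots\oplus u^{(N)}$.

**Proof:** The $m$ bits are encoded independently, so it is enough to treat $m=1$. The encodings form an $N\times r$ array. For $I\subseteq\{1,\dots,N\}$ and a column $b$, put $\chi_I(b)=(-1)^{\sum_{i\in I}b_i}$. Relative to the uniform law, the array with columns $b^1,\dots,b^r$ has density

$$\sum_I(-1)^{\sum_{i\in I}u^{(i)}}\prod_{j=1}^r\chi_I(b^j).$$

The density of the column sums is the conditional expectation of this expression under the uniform law. The terms for the empty set and the full set together form a probability density that depends only on the parity of $\sum_iu^{(i)}$.

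Now let $|I|=t$ with $0<t<N$. Given the sum of a column, the conditional expectation of $\chi_I$ is the average of all $\chi_{I'}$ with $|I'|=t$. By orthonormality, this average has mean square $\binom Nt^{-1}$. The columns are independent under the uniform law, so the remaining terms have total $L^1$ norm at most

$$\sum_{t=1}^{N-1}\binom Nt^{1-r/2}\le N^{2-r/2}.\qquad∎$$

**Theorem 3.1.1:** Let $W$ take $D$ values, let $n\ge1$, and let $0<\delta<\frac12$. A random binary vector $Y$ can be generated from $W$ so that:

(a) $W$ is a function of $Y$;

(b) for $N\le n$, the histogram of $W$ can be guessed from $S_N$ with error probability at most $\delta$; and

(c) for $N>n$, the law of $(W^{(1)},\dots,W^{(N)},S_N)$ is within $\delta$ of the product of the law of the $W^{(i)}$ with some law $\nu_N$.

The length of $Y$ is $O(n\log(n+1))$ for fixed $D,\delta$, and $O(\log^2(1/\delta))$ for fixed $D,n$.

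**Proof:** Let $L\ge16nD$ be an integer, chosen below. Give each value $w$ its own set of $\lceil L\,P(W=w)\rceil$ *tokens*. Given $W$, draw a token $T$ uniformly from its set. There are at most $L+D$ tokens, each of probability at most $1/L$. So $N$ units have distinct tokens except with probability at most $N^2/2L$.

Choose $\Gamma=\mathbb F_2^m$ with

$$L^{n+1/2}/n!\ \le\ |\Gamma|\ <\ 2L^{n+1/2}/n!.$$

Then $|\Gamma|\ge L^{3/2}\ge4L$. Let $\varphi$ be a uniformly random injection from the tokens into $\Gamma$. For a set $F$ of tokens, write $\varphi(F)$ for the sum of its images. If $F\ne F'$ both have size $N\le n+1$, then conditioning on all but one of the images of $F\triangle F'$ shows that

$$P(\varphi(F)=\varphi(F'))\le\frac1{|\Gamma|-2N}\le\frac1{|\Gamma|}+\frac{4N}{|\Gamma|^2}\le\frac2{|\Gamma|}. \tag{3.1.1}$$

Let $G_N=\bigoplus_i\varphi(T^{(i)})$, and let $H$ be the histogram of $W$.

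*Recovery at $N=n$.* Guess the histogram of any $n$-set $F$ with $\varphi(F)=G_n$. Averaged over $\varphi$, the error probability is at most

$$\frac{n^2}{2L}+\binom{L+D}n\frac2{|\Gamma|}\le\frac{n^2}{2L}+\frac{2e}{\sqrt L}. \tag{3.1.2}$$

*Concealment at $N=n+1$.* Let $\mu(h,g)$ be the probability that the tokens are distinct, $H=h$ and $G_N=g$. Put $\mu(h)=\sum_g\mu(h,g)$. Each $N$-set of tokens is drawn with probability at most $N!/L^N$. Expanding the square and using (3.1.1),

$$E_\varphi\sum_{h,g}\Big(\mu(h,g)-\frac{\mu(h)}{|\Gamma|}\Big)^2\le\frac{N!}{L^N}+\frac{4N}{|\Gamma|^2}\le\frac{6N}{|\Gamma|\sqrt L}.$$

There are at most $(n+2)^D$ histograms. By Cauchy–Schwarz, the distance from the law of $(H,G_N)$ to the law of $H$ times the uniform law on $\Gamma$ has average at most

$$\frac{(n+1)^2}{2L}+\Big(\frac{6(n+1)(n+2)^D}{\sqrt L}\Big)^{1/2}. \tag{3.1.3}$$

Take $L=\lceil((n+2)^D/\delta)^C\rceil$, with an absolute constant $C$ large enough that (3.1.2) and (3.1.3) sum to at most $\delta/2$. Fix a $\varphi$ for which both errors are at most $\delta/2$.

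*Other group sizes.* For $N<n$, simulate $n-N$ extra units, guess, and subtract their histogram. The best deterministic guess does at least as well.

For $N=n+1$, the law of $G_N$ given $W^{(1)},\dots,W^{(N)}$ depends only on $H$. So the concealment bound also holds with this whole list in place of $H$. It persists for larger $N$, because a uniform element of $\Gamma$, independent of the list, remains uniform and independent when further units are added.

*The binary vector.* Put $Y=\mathrm{Enc}(\varphi(T))$, with

$$r=4+2\Big\lceil\frac{\log(2m/\delta)}{\log(n+1)}\Big\rceil.$$

Injectivity gives (a). Since $S_N$ determines $G_N$, we have (b). For $N>n$, Lemma 3.1.1 lets us replace $S_N$ by a randomized function of $G_N$ at a cost of $\delta/2$, which gives (c). Finally, $Y$ has length $mr$ with $m=O(n\log L)$, and the stated bounds follow. ∎

### 3.2 MANY THRESHOLDS

Let $V$ be finite-valued. Let $W_1,\dots,W_M$ be functions of $V$, with each $W_{j+1}$ a function of $W_j$. For $N\le M$, let $H_N$ be the histogram of $W_N$ over $N$ units, and write $\mathbf V=(V^{(1)},\dots,V^{(N)})$.

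**Theorem 3.2.1:** For $0<\delta<\frac12$, a binary vector $Y$ that determines $W_1$ can be generated from $W_1$ so that, for every $N\le M$:

(a) some function $\hat H(S_N)$ equals $H_N$ except with probability $\delta$; and

(b) $(\mathbf V,S_N)$ is within $\delta$ of a pair $(\mathbf V,\tilde S)$ with $\tilde S\perp\!\!\!\perp\mathbf V\mid H_N$.

For fixed $V$ and $M$, the length of $Y$ is $O(\log^2(1/\delta))$.

**Corollary 3.2.1:** For functions $\xi,\zeta$ of $V$ with values in $[-1,1]$, and for $N\le M$,

$$|Q_N(\xi,\zeta)-E\,\mathrm{Cov}(\xi,\zeta\mid W_N)|\le20\sqrt\delta .$$

**Proof for Theorem 3.2.1 and Corollary 3.2.1:** Let $Y$ consist of $M$ blocks, independent given $V$. Block $j$ encodes $W_j$ by Theorem 3.1.1, with $n=j$ and error $\delta/M$. Block 1 determines $W_1$, and block $N$ gives (a).

Given $\mathbf V$, the block sums are independent, and the law of the $j$-th depends only on the histogram of $W_j$. For $j\ge N$ that histogram is a function of $H_N$. For each $j<N$, replace the block sum by an independent draw from its law $\nu_N$, at a cost of $\delta/M$. The result is the required $\tilde S$.

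For the corollary, let $A=\Sigma(\xi-E\xi)/\sqrt N$. The law of $A$ given all the $W_N^{(i)}$ depends only on $H_N$, so $E\,\mathrm{Var}(A\mid H_N)=E\,\mathrm{Var}(\xi\mid W_N)$. By (a), (b) and Lemma 2.0.1,

$$Q_N(\xi,\xi)\le E\,\mathrm{Var}(A\mid\hat H)\le E\,\mathrm{Var}(A\mid H_N)+10\sqrt\delta,$$

$$Q_N(\xi,\xi)\ge E\,\mathrm{Var}(A\mid\tilde S)-10\sqrt\delta\ge E\,\mathrm{Var}(A\mid H_N)-10\sqrt\delta .$$

Polarization completes the proof. ∎

## 4 COUNTEREXAMPLES

We take the three properties in turn. The examples show how little room there is to improve the bounds of section 2.

### 4.1 FAILURE OF CONSTANCY

**Theorem 4.1.1:** Suppose $|a_1|+\sum_{N\ge1}|a_{N+1}-a_N|<1$. For every $M$ and $\varepsilon>0$ there is a complete net, for some $k$, with

$$c_N=a_N\quad(N\le M),\qquad\sup_N|c_N-a_N|<\varepsilon .$$

If $a_1=0$, there is a fork net with these properties. In either case, the inequality holds on a set of parameters of positive measure for that graph.

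With Corollary 2.1.1, this identifies the closure, in the supremum norm, of the set of attainable sequences. It consists of exactly the sequences with $|a_1|+\sum_N|a_{N+1}-a_N|\le1$. Taking $a_1=0$ and $a_N=\pm1/(2M)$ for $2\le N\le M$, constant thereafter, gives any finite pattern of signs in a fork net.

**Theorem 4.1.2:** For fixed $\varepsilon>0$ and every $n$, there is a fork net with $k=O(n\log(n+1))$ in which $c_n\le\varepsilon$ and $c_{n+1}\ge1-\varepsilon$.

By Theorem 2.2.1, any jump of constant size at $n$ requires $k=\Omega(n/\log n)$. So the least number of variables that allows a jump of $\frac12$ is $n^{1+o(1)}$.

**Proof for Theorem 4.1.1:** Put $a_0=0$ and $\Delta_j=a_{j+1}-a_j$. Increase $M$ until $M\ge2$ and $\sum_{j\ge M}|\Delta_j|<\varepsilon/3$. Choose probabilities $\pi_j>|\Delta_j|$, for $0\le j<M$, that sum to 1. Let $J$ have law $\pi$, and let $X$ be an independent fair sign.

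Apply Theorem 3.2.1 with

$$V=(J,X),\qquad W_N=(J,\ X\,\mathbf 1\{J\ge N\}).$$

Put $\xi_j=X\mathbf 1\{J=j\}$. By Corollary 3.2.1, as $\delta\to0$,

$$Q_N(X,\xi_j)\to\pi_j\mathbf 1\{j<N\}\quad(1\le N\le M),\qquad Q_M(X,X)\to1 .$$

The limiting $M\times M$ matrix is triangular and invertible. For small $\delta$, the equations

$$\sum_j\gamma_j\,Q_N(X,\xi_j)=a_N\qquad(1\le N\le M)$$

therefore have a solution, and $\gamma_j\to\Delta_j/\pi_j\in(-1,1)$. Fix $\delta$ so small that every $|\gamma_j|<1$ and $Q_M(X,X)>1-\varepsilon^2/9$.

Since $J$ is a function of $Y$, we may draw $Z\in\{-1,1\}$ with $E(Z\mid X,Y)=\gamma_JX$. Then $c_N=Q_N(X,\sum_j\gamma_j\xi_j)=a_N$ for $N\le M$. For $N>M$, Corollary 2.1.1 gives $|c_N-c_M|<\varepsilon/3$, and so

$$|c_N-a_N|<|c_M-a_M|+2\varepsilon/3 .$$

These estimates involve only $c_1,\dots,c_M$ and $Q_M(X,X)$, which are continuous in the parameters. The uniform approximation therefore holds on a nonempty open set of parameters.

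If $a_1=0$, omit the value $j=0$ and the equation for $N=1$. Then $W_1=(J,X)$, so $X$ and the conditional mean of $Z$ are both functions of $Y$. The result is a fork net, in which $c_1=0$. ∎

**Proof for Theorem 4.1.2:** Let $X=Z=W$ be a fair sign, encoded by Theorem 3.1.1. As in Corollary 3.2.1, parts (b) and (c) give $c_n\le10\sqrt\delta$ and $c_{n+1}\ge1-10\sqrt\delta$. ∎

### 4.2 FAILURE OF THE NORMAL APPROXIMATION

We use the following theorem of Alon and Vu (1997): over invertible $k\times k$ matrices with entries in $\{0,1\}$, the largest absolute value of an entry of the inverse is $k^{(1/2+o(1))k}$.

**Theorem 4.2.1:** For all large $k$ there are a number $\Lambda=k^{(1/2+o(1))k}$ and a fork net with $k$ conditioning variables in which

$$c_\infty=1,\qquad0\le c_N\le48N/\Lambda^2\quad\text{for all }N .$$

**Corollary 4.2.1:** (from Theorems 2.3.1 and 4.2.1) Fix $0<\tau<1$. The least $N_0$ such that $|c_N-c_\infty|\le\tau$ for all $N\ge N_0$, in all nets with $k$ conditioning variables, is $k^{(1+o(1))k}$. The same is true if only fork nets are considered.

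**Proof for Theorem 4.2.1:** Let $y_1,\dots,y_k$ be the columns of an extremal matrix. Some standard basis vector can be written as $e=\sum_i\alpha_iy_i$ with $\max_i|\alpha_i|=k^{(1/2+o(1))k}$.

The points $0,y_1,\dots,y_k$ are affinely independent, and for large $k$ the vector $e$ is not among them. The relations on these $k+2$ points therefore form a line, spanned by a circuit $v$. Here $v_e$ is a nonzero integer and $v_{y_i}=-\alpha_iv_e$. Together with Lemma 2.3.1, this gives $\Lambda=\|v\|_1=k^{(1/2+o(1))k}$.

Define

$$P(Y=y)=|v_y|/\Lambda,\qquad X=Z=\operatorname{sign}(v_Y).$$

Because $v$ is a relation, $EX=0$ and $E(XY)=0$. Thus $c_\infty=1$.

Two histograms of $Y$ with the same $N$ and the same $S_N$ differ by an integer multiple of $v$. Their values of $\Sigma X$ then differ by a multiple of $\Lambda$. So $S_N$ determines $\Sigma X$ modulo $\Lambda$. Let $g(S_N)$ be a representative of least absolute value.

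We have $|g|\le|\Sigma X|$, and $g=\Sigma X$ whenever $|\Sigma X|<\Lambda/2$. Hence

$$Nc_N\le E(\Sigma X-g)^2\le\frac{16\,E(\Sigma X)^4}{\Lambda^2}\le\frac{48N^2}{\Lambda^2}.\qquad∎$$

In this net the partial correlation is 1. Yet by Chebyshev's inequality, $S_N$ determines both sums except with probability $4N/\Lambda^2$. For $N\ll\Lambda^2$ the sums are nearly conditionally independent.

### 4.3 FAILURE OF INVARIANCE

The threshold construction also controls the whole conditional distribution. Let $P_1,\dots,P_M$ be laws on $\{-1,1\}^q$, and suppose there are numbers $\eta_N>0$ with $\eta_M=1$ and

$$\eta_1P_1\le\eta_2P_2\le\dots\le\eta_MP_M\quad\text{pointwise.} \tag{4.3.1}$$

Such numbers exist for *any* strictly positive laws, including Bayes nets on unrelated graphs. One may take $\eta_N=\eta^{M-N}$, where $\eta$ is the smallest probability that occurs.

**Theorem 4.3.1:** Assume (4.3.1) and let $0<\varepsilon<\frac12$. There is a joint law for $\mathbf X\in\{-1,1\}^q$ and a binary vector $Y$ with the following property for every $N\le M$.

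The law of $(\Sigma\mathbf X,S_N)$ is within $\varepsilon$ of a law under which, given $S_N=s$, the vector $\Sigma\mathbf X$ is a constant depending on $s$ plus the sum of $b(s)$ independent draws from $P_N$. The number $b(S_N)$ is within $\varepsilon$ of $\mathrm{Binomial}(N,\eta_N)$.

For fixed $M$ and $q$, the length of $Y$ is $O(\log^2(1/\varepsilon))$.

**Corollary 4.3.1:** Let $\mathcal N\subseteq\{1,\dots,M\}$ and $\varepsilon>0$. There is a net such that:

(a) for $N\in\mathcal N$, $|c_N|\le\varepsilon$, and $(\Sigma X,\Sigma Z,S_N)$ is within $\varepsilon$ of a law in which $\Sigma X\perp\!\!\!\perp\Sigma Z\mid S_N$; and

(b) for every other $N\le M$, $c_N\ge1/M-\varepsilon$.

**Proof for Theorem 4.3.1 and Corollary 4.3.1:** Put $\eta_0P_0=0$, and define $V=(J,\mathbf X)$ by

$$P(J=j,\ \mathbf X=x)=\eta_{j+1}P_{j+1}(x)-\eta_jP_j(x),\qquad0\le j<M .$$

Then $P(J<N,\ \mathbf X=x)=\eta_NP_N(x)$. Let $W_N=*$ if $J<N$, and $W_N=V$ otherwise. Apply Theorem 3.2.1 with $\delta\le\varepsilon/3$.

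Given $H_N=h$, the sum $\Sigma\mathbf X$ is a known vector plus one independent draw from $P_N$ for each star in $h$. Call this law $K(h)$. The number of stars is $\mathrm{Binomial}(N,\eta_N)$.

By part (b) of Theorem 3.2.1, replacing $S_N$ by $\tilde S$ costs $\delta$. After this replacement, $\Sigma\mathbf X$ is drawn from $K(H_N)$ given $(H_N,\tilde S)$. Keeping this rule for drawing $\Sigma\mathbf X$, replace $(H_N,\tilde S)$ by $(H_N,S_N)$, and then by $(\hat H(S_N),S_N)$. Each step costs $\delta$. This proves the theorem, with $b(s)$ the number of stars in $\hat H(s)$.

For the corollary take $q=2$ and

$$\eta_NP_N(x,z)=\frac{N+xz\,\mathbf 1\{N\notin\mathcal N\}}{4M}.$$

These satisfy (4.3.1), and $P_N$ is a product law for $N\in\mathcal N$. Also $E\,\mathrm{Cov}(X,Z\mid W_N)=\mathbf 1\{N\notin\mathcal N\}/M$. Apply the theorem and Corollary 3.2.1 with $\delta$ sufficiently small. ∎

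Two features of the corollary cannot be improved. First, when $\mathcal N$ consists of the even numbers, Corollary 2.1.1 shows that no larger constant can replace $1/M$.

Second, the independence in (a) cannot in general be exact. The event $S_N=Ny$ forces every unit to have $Y=y$, so

$$\mathrm{Cov}(\Sigma X,\Sigma Z\mid S_N=Ny)=N\,\mathrm{Cov}(X,Z\mid Y=y).$$

Since $X$ and $Z$ are binary, exact independence at any $N$ implies $X\perp\!\!\!\perp Z\mid Y$. Thus the converse half of Danks and Glymour's equivalence holds for every $k$ and $N$. Corollary 4.3.1 shows that it has no approximate version that is uniform in $k$, even for $N=2$.

## 5 COMMENTS

When the number of conditioning variables is unrestricted, the expected conditional covariances at different group sizes obey essentially one constraint: their total change is bounded. Agreement among experiments with several pool sizes therefore need not extend to any other pool size. The normal approximation does eventually give the right covariance in every binary net, but in the worst case only after $k^{(1+o(1))k}$ units.

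The examples use dense graphs and deterministic or nearly deterministic tables. Restricting to noisy-OR and noisy-AND gates does not exclude them if unmeasured variables and extreme parameter values are allowed. Each table can be replaced by its own noisy-AND gates, which negate the parents and detect each parent configuration, followed by one noisy-OR gate whose parameters are the table entries. This may take exponentially many gates.

Two questions remain open. One is to close the logarithmic gap between Theorems 2.2.1 and 4.1.2. The other is to determine which sequences $c_N$ occur in fully measured nets with bounded in-degree and all conditional probabilities bounded away from 0 and 1.

## References

Alon, N., and Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, 79, 133–160.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2020). Private summation in the multi-message shuffle model. *ACM CCS*. arXiv:2002.00817.

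Chu, T., Glymour, C., Scheines, R., and Spirtes, P. (2003). A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays. *Bioinformatics*, 19, 1147–1152.

Danks, D., and Glymour, C. (2001). Linearity properties of Bayes nets with binary variables. *UAI*. arXiv:1301.2263.

Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7, 343–350.

Fan, S., Gong, M., and Zhang, K. (2024). On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*. arXiv:2406.02191.

Ghazi, B., Manurangsi, P., Pagh, R., and Velingker, A. (2020). Private aggregation from fewer anonymous messages. *EUROCRYPT*. arXiv:1909.11073.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Impagliazzo, R., Levin, L. A., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

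Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2006). Cryptography from anonymity. *FOCS*.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the Central Limit Theorem. *IEEE Transactions on Information Theory*, 66. arXiv:1905.11913.

Luo, G., Sun, B., and Zhang, K. (2026). On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568.

Pearl, J. (2014). Comment: Understanding Simpson's paradox. *The American Statistician*, 68, 8–13.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.
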